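# A Short Proof of the Alignment Performance Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback of limited capacity constrains both the risk a learner can reach and the information it can extract. Cao (2025) expressed this as an Alignment Performance Interval, with a Fano floor and a PAC–Bayes ceiling tied to one capacity. We give a short proof that applies a single change of measure to the loss at both ends. It needs no reduction to testing, no Fano inequality, and no imported PAC–Bayes theorem. We recover the floor, the capacity bound on the KL term, and the capacity-explicit interval with their original constants. One printed step needs a correction: the ceiling involving the realized KL divergence is false for data-dependent posteriors. We prove it with an added $1/(2\sqrt m)$, where $m$ is the sample size, and show that a correction of this order is necessary at every confidence level.

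## 1 Introduction

A model trained on human feedback sees its target only through what people can judge and report. Cao (2025) describes this by a cascade $U\to H\to Y$ given a context $S$, with average capacity $\bar C$. The main result of that paper joins three inequalities. On a separable codebook of size $M$, every decoder satisfies

$$
R_{\rm mix}(\pi)\ \ge\ \mathsf{Floor}\triangleq(\varepsilon+\Delta)\Big(1-\frac{\bar C+\log 2}{\log M}\Big)_+ . \tag{1}
$$

A posterior $P$ learned from $m$ samples, with prior $Q$ and residual information $\rho$, satisfies

$$
\mathbb E_{\mathcal D}\,\mathrm{KL}(P\|Q)\ \le\ B\triangleq m\bar C+mI(U;S)+\rho+\mathrm{KL}(p(\theta)\|Q). \tag{2}
$$

The third inequality is asserted with probability at least $1-\delta$:

$$
\mathbb E_{P}R_{\rm obs}\ \le\ \mathsf{Ceil}_P\big(\mathrm{KL}(P\|Q)\big),\qquad
\mathsf{Ceil}_P(k)\triangleq\mathbb E_{P}\widehat R_m+\sqrt{\frac{k+\log(1/\delta)}{2m}}. \tag{3}
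$$

When the loss and the data distribution are matched, these place the true risk between $\mathsf{Floor}$ and $\mathsf{Ceil}_P(B/\eta)$ with probability at least $1-\delta-\eta$ (Cao, 2025, Section 6 and Corollary 3).

The original proof of (1) builds an index estimator, converts risk into testing error, passes through an auxiliary Markov chain, and invokes Fano's inequality. Inequality (3) is quoted without proof. We replace both parts by Jensen's inequality and two elementary exponential moments. The resulting proof, in Sections 3.3–6.1, takes only the chain rule and data processing from information theory.

We prove (3) as printed when $P$ is fixed in advance. More generally, we prove it for all posteriors once the divergence is replaced by a nonrandom upper bound, which is all that the capacity-explicit interval needs. For arbitrary data-dependent $P$, **(3) is false**. In that case we prove it with $1/(2\sqrt m)$ added to the right side. The counterexamples in Section 6.2 and Appendix B justify this change and play no part in the proof of the interval.

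## 2 Related Work

**Lower Bounds by Change of Measure.** Our tool is the easy half of the variational formula of Donsker and Varadhan (1975). Zhang (2006) derived both upper and lower statistical bounds from inequalities of this kind. Gerchinovitz et al. (2020) give short proofs of Fano-type bounds by reduction to Bernoulli laws. Closest to Section 4 is Majumdar (2023, Theorem 5.1), who applies the change of measure directly to the loss. We use that idea conditionally on $S$, at a temperature that produces the constants in (1).

**PAC–Bayes and the Choice of Temperature.** The standard form of (3) has $\log(2\sqrt m/\delta)$ in place of $\log(1/\delta)$ (McAllester, 1999; Maurer, 2004). Maurer's route uses a Bernoulli comparison, Stirling's formula and Pinsker's inequality. Our Theorem 2(a) is the familiar fixed-temperature argument (Catoni, 2007). To adapt to the realized divergence, earlier proofs use a grid of temperatures (Catoni, 2007), Rademacher complexity (Kakade et al., 2008), a discretization of events (Rodríguez-Gálvez et al., 2024), or a Gaussian mixture (Chugg et al., 2023).

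We also use the method of mixtures (Robbins, 1970; see Koolen and van Erven, 2015, for priors on learning rates). Choosing an exponential weight turns the cost of adaptation into a constant shift and leaves the square root in (3) intact.

**The Missing Logarithm.** Langford (2002, Problem 6.1.2) asked whether the logarithmic sample-size term can be deleted from the PAC–Bayes-kl inequality. Foong et al. (2021) record the question as open. Their "conjectured PAC-Bayes-kl bound" implies (3) by Pinsker's inequality, so Theorem 4 refutes it as well. We know of no earlier counterexample.

## 3 Problem Setup

We work in the model of Cao (2025). Spaces are standard Borel, maps are jointly measurable, and logarithms are natural.

### 3.1 Task, Channel, and Codebook

**Definition 1 (Risk and Capacity).** The target $U$, judgment $H$ and feedback $Y$ form a Markov chain given $S$. For a loss $\ell\in[0,1]$, a decoder $\pi$ has risk $R(\pi)=\mathbb E\,\ell(U,\pi(Y,S))$. Let $C_{\rm cog}(s)$ and $C_{\rm art}(s)$ be the suprema of $I(U;H\mid S=s)$ and $I(H;Y\mid S=s)$ over families of kernels that contain the actual ones. Put $\bar C=\mathbb E\min\{C_{\rm cog}(S),C_{\rm art}(S)\}$, evaluated under the source in use.

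Data processing bounds $I(U;Y\mid S=s)$ by each of the two capacities. Averaging over $s$ gives

$$
I(U;Y\mid S)\le\bar C. \tag{4}
$$

**Definition 2 (Codebook Mixture).** Take $M\ge2$ targets $u^{(1)}_s,\dots,u^{(M)}_s$, which may depend on the context. The mixture sets $U=u^{(J)}_S$, with $J$ uniform on $[M]$ and independent of $S$. We write $R_{\rm mix}$ for the risk under this source.

**Assumption 1 (Separation).** For each action $a$ and context $s$, at most one index $i$ has $\ell(u^{(i)}_s,a)<\varepsilon+\Delta$.

Cao's loss–index link implies this, since it names the only index that can qualify. We need no other property of the codebook.

### 3.2 Learner and Observable Loss

**Definition 3 (Learner).** The triples $(U_i,Y_i,S_i)_{i\le m}$ are i.i.d., and the dataset is $\mathcal D=(Y_i,S_i)_{i\le m}$. The learner maps $\mathcal D$ to a posterior $P$ and draws a decoder $\pi_\theta$ with $\theta\sim P$. The marginal law of $\theta$ is $p(\theta)$, and the prior $Q$ does not depend on $\mathcal D$. For an observable loss $\tilde\ell\in[0,1]$, set

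$$
R_{\rm obs}(\theta)=\mathbb E\,\tilde\ell(Y,S,\pi_\theta(Y,S)),\qquad
\widehat R_m(\theta)=\frac1m\sum_{i=1}^m\tilde\ell(Y_i,S_i,\pi_\theta(Y_i,S_i)).
$$

The *canonical* observable loss is $\tilde\ell^\star(y,s,a)=\mathbb E[\ell(U,a)\mid Y=y,S=s]$.

**Assumption 2 (Residual Information).** $I(\mathcal D;\theta\mid U^m)\le\rho$.

### 3.3 Change of Measure

**Lemma 1 (Donsker–Varadhan Inequality).** For probability measures $\mu,\nu$ and a bounded function $f$,

$$
\mathbb E_\mu f\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f .
$$

*Proof.* We may assume the divergence is finite. With $w=d\mu/d\nu$, Jensen's inequality gives $\mathbb E_\mu\log(e^f/w)\le\log\mathbb E_\mu[e^f/w]\le\log\mathbb E_\nu e^f$. ∎

## 4 The Information-Theoretic Lower Bound

We compare the actual system with one in which the target is redrawn after the feedback has been given.

**Theorem 1 (Floor).** On a codebook mixture satisfying Assumption 1, every decoder obeys

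$$
R_{\rm mix}(\pi)\ \ge\ (\varepsilon+\Delta)\Big(1-\frac{I(U;Y\mid S)+\log2}{\log M}\Big)_+\ \ge\ \mathsf{Floor}.
$$

*Proof.* We may assume $\gamma=\varepsilon+\Delta>0$. Let $\mu$ be the law of $(U,Y,S)$, and let $\nu$ be the law after $U$ is redrawn with a fresh uniform index. By definition, $\mathrm{KL}(\mu\|\nu)=I(U;Y\mid S)$.

Define $f$ by $e^f=M^{-\ell(U,\pi(Y,S))/\gamma}$. Given $(Y,S)$, this is at most $1$ for one index and at most $1/M$ for all the others. Hence $\mathbb E_\nu e^f\le2/M$, and Lemma 1 gives

$$
-\frac{\log M}{\gamma}\,R_{\rm mix}(\pi)\ \le\ I(U;Y\mid S)+\log 2-\log M .
$$

Rearrange, and use $R_{\rm mix}\ge0$ and (4). ∎

## 5 PAC–Bayes Upper Bounds

We now apply the same lemma to the posterior and the prior. This section holds for any source and any observable loss.

### 5.1 The Ceiling

**Theorem 2 (Ceiling).** Fix $\delta\in(0,1)$.

**(a)** For each fixed $k\ge0$, with probability at least $1-\delta$, every $P$ with $\mathrm{KL}(P\|Q)\le k$ satisfies $\mathbb E_PR_{\rm obs}\le\mathsf{Ceil}_P(k)$. In particular, (3) holds for every $P$ fixed in advance.

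**(b)** With probability at least $1-\delta$, every $P$ satisfies

$$
\mathbb E_PR_{\rm obs}\le\mathsf{Ceil}_P\big(\mathrm{KL}(P\|Q)\big)+\frac1{2\sqrt m}.
$$

*Proof.* Put $g=2\sqrt m\,(R_{\rm obs}-\widehat R_m)$ and $Z_\lambda=\mathbb E_Q\,e^{\lambda g-\lambda^2/2}$.

For $X\in[0,1]$, the function $t\mapsto\log\mathbb Ee^{t(\mathbb EX-X)}$ and its derivative vanish at $0$. Its second derivative is the variance of $X$ under a tilted law, hence at most $1/4$. The function is therefore at most $t^2/8$ (Hoeffding, 1963). Taking $t=2\lambda/\sqrt m$ for each of the $m$ independent samples gives $\mathbb E_{\mathcal D}Z_\lambda\le1$.

Suppose $\mathrm{KL}(P\|Q)\le k<\infty$, and write $G=\mathbb E_Pg$ and $r=\sqrt{2(k+\log(1/\delta))}$. The two claims read $G\le r$ and $G\le r+1$. By Lemma 1,

$$
Z_\lambda\ \ge\ e^{\lambda G-\lambda^2/2-k}\ =\ \delta^{-1}\,e^{\lambda(G-r)}\,e^{-(\lambda-r)^2/2}. \tag{5}
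$$

(a) Here $r$ is nonrandom. If some such $P$ has $G>r$, then $Z_r>1/\delta$ by (5). Markov's inequality bounds the probability of this event by $\delta$.

(b) Take $k=\mathrm{KL}(P\|Q)$, the infinite case being trivial. If some $P$ has $G>r+1$, then (5) gives

$$
\int_0^\infty Z_\lambda e^{-\lambda}\,d\lambda\ \ge\ \frac1\delta\int_0^\infty e^{-(\lambda-r)^2/2}\,d\lambda\ \ge\ \frac{\sqrt{\pi/2}}{\delta}\ >\ \frac1\delta .
$$

The left side does not involve $P$ and has mean at most $1$, so Markov's inequality applies again. ∎

### 5.2 Capacity Control

The next step is Cao's chain-rule argument, collected into one computation.

**Proposition 1 (KL Budget).** Under Assumption 2, inequality (2) holds.

*Proof.* The chain rule gives $\mathbb E_{\mathcal D}\mathrm{KL}(P\|Q)=I(\mathcal D;\theta)+\mathrm{KL}(p(\theta)\|Q)$. Since $U^m\to\mathcal D\to\theta$ is a Markov chain and the samples are i.i.d.,

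$$
I(\mathcal D;\theta)=I(U^m;\theta)+I(\mathcal D;\theta\mid U^m)\le I(U^m;\mathcal D)+\rho=mI(U;S)+mI(U;Y\mid S)+\rho .
$$

Now apply (4). ∎

## 6 The Alignment Performance Interval

### 6.1 Coupling the Bounds

**Theorem 3 (Interval).** Suppose Assumptions 1 and 2 hold, $\mathcal D$ is drawn from the codebook mixture, and $\tilde\ell=\tilde\ell^\star$. Let $\delta,\eta\in(0,1)$. With probability at least $1-\delta-\eta$, the learner's posterior satisfies

$$
\mathsf{Floor}\ \le\ \mathbb E_PR_{\rm mix}(\pi_\theta)\ \le\ \mathbb E_P\widehat R_m+\sqrt{\frac{B/\eta+\log(1/\delta)}{2m}} . \tag{6}
$$

With probability at least $1-\delta$, every posterior satisfies

$$
\mathsf{Floor}\ \le\ \mathbb E_PR_{\rm mix}(\pi_\theta)\ \le\ \mathbb E_P\widehat R_m+\sqrt{\frac{\mathrm{KL}(P\|Q)+\log(1/\delta)}{2m}}+\frac1{2\sqrt m}. \tag{7}
$$

For a single posterior fixed in advance, (7) holds with the same confidence without its last term.

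*Proof.* The tower property gives $R_{\rm obs}(\theta)=R_{\rm mix}(\pi_\theta)$. The lower bounds are Theorem 1 averaged over $\theta$. The upper bound in (7) and the final assertion are Theorem 2.

For (6), we may assume $B<\infty$. By Proposition 1 and Markov's inequality, $\mathrm{KL}(P\|Q)\le B/\eta$ with probability at least $1-\eta$. Intersect this event with that of Theorem 2(a) for $k=B/\eta$. ∎

### 6.2 Limitations of the Original Statement

The last term of (7) cannot be dropped for learned posteriors, even under all the hypotheses of Cao (2025).

**Example 1 (Two Decoders).** Let $U=H=Y$ be uniform on $[10]$, with trivial context and 0–1 loss. Let $\pi_1$ err exactly when $Y=1$, and let $\pi_2$ err exactly when $Y\ne1$. Their risks are $0.1$ and $0.9$. Take the canonical loss, $Q=(3/4,1/4)$, $m=1$ and $\delta=0.999$.

- If $Y_1\ne1$, output $P=Q$. True risk exceeds empirical risk by $0.30-0.25=0.05$, while the square root in (3) is below $0.03$.
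- If $Y_1=1$, output the point mass at $\pi_2$. The excess is $0.9$, while the divergence is $\log4$ and the square root is below $0.84$.

Thus (3) fails on every dataset.

The failure persists for large samples and for small $\delta$.

**Theorem 4 (Necessity of the Correction).** For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. For all sufficiently large $m$, there are a codebook mixture with 0–1 loss, a finite class of decoders, a prior and a learner such that, under the canonical loss,

$$
\mathbb P\Big\{\mathbb E_PR_{\rm mix}(\pi_\theta)>\mathsf{Ceil}_P\big(\mathrm{KL}(P\|Q)\big)+\frac{c_\delta}{\sqrt m}\Big\}>\delta .
$$

The proof is in Appendix B. It shows that the added term in (7) has the optimal order in $m$. We do not claim that its constant is optimal.

## 7 Implications

The remaining forms of the interval follow directly.

**Minimax Risk and Required Capacity.** Theorem 1 holds for every decoder, however many samples were used to choose it. Taking a supremum over codebooks and an infimum over decoders gives the minimax form. Rearranging shows that risk at most $r_0$ requires $\bar C\ge(1-r_0/(\varepsilon+\Delta))\log M-\log2$.

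**Other Observable Losses.** Suppose $\tilde\ell^\star\le\alpha\tilde\ell+\beta$ with $\alpha,\beta\ge0$. Then $R_{\rm mix}(\pi_\theta)\le\alpha R_{\rm obs}(\theta)+\beta$, so Theorem 3 holds for $\tilde\ell$ with each upper endpoint $x$ replaced by $\alpha x+\beta$.

**Bounds in Expectation.** Jensen's inequality gives $\mathbb E_{\mathcal D}\log Z_\lambda\le0$. Lemma 1 and (2) then give $\mathbb E_{\mathcal D}G\le B/\lambda+\lambda/2$ for every $\lambda>0$. The expected generalization gap is therefore at most $\sqrt{B/(2m)}$, as also follows from (2) and Xu and Raginsky (2017).

## 8 Conclusion

Both ends of the Alignment Performance Interval follow from one change of measure. Separation bounds the exponential moment for the floor, and bounded variance does so for the ceiling. The capacity-explicit interval needs only one temperature and holds as originally stated. Using the realized divergence instead costs one integral and an unavoidable term of order $m^{-1/2}$.

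## Appendix A: The McAllester–Maurer Form

One can also repair (3) by restoring the customary $\log(2\sqrt m/\delta)$. The same argument gives that version for every $m\ge1$, with a flat weight in place of the exponential one.

Only posteriors with $G>0$ matter, and $G\le2\sqrt m$ always. So $[0,2\sqrt m]$ has a subinterval of length $2$ containing $G$. On it, $(\lambda-G)^2/2$ has average at most $2/3$. By (5) and Jensen's inequality,

$$
\int_0^{2\sqrt m}Z_\lambda\,d\lambda\ \ge\ 2e^{-2/3}\,e^{G^2/2-\mathrm{KL}(P\|Q)}\ \ge\ e^{G^2/2-\mathrm{KL}(P\|Q)} .
$$

The left side has mean at most $2\sqrt m$. With probability at least $1-\delta$, therefore, all these posteriors satisfy $G^2/2\le\mathrm{KL}(P\|Q)+\log(2\sqrt m/\delta)$, which is the claim.

## Appendix B: Proof of Theorem 4

We construct a problem in which $\max_\lambda Z_\lambda$ exceeds $T=1/\delta$ with probability greater than $\delta$. Two classical facts are used.

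**(F1)** Let $V_1,V_2,\dots$ be i.i.d. centered random vectors with finite covariance matrix $\Sigma$. As $N\to\infty$, the products $\prod_{t\le N}(1+V_{t,j}/\sqrt N)$ converge in law, jointly in $j$, to $\exp(X_j-\Sigma_{jj}/2)$, where $X\sim\mathcal N(0,\Sigma)$.

Indeed, $\max_{t\le N}|V_t|/\sqrt N\to0$ in probability, so one can expand the logarithm to second order and apply the central limit theorem and the law of large numbers. Deterministic factors $1+o(1)$ on the coordinates do not affect the limit.

**(F2)** For a standard Brownian motion $W$ and $\mathcal E_s=e^{W_s-s/2}$, we have $\mathbb P\{\sup_{s\ge0}\mathcal E_s>x\}=1/x$ for $x\ge1$ (Revuz and Yor, 1999, Chapter II).

### B.1 A Brownian Calculation

Take independent copies $\mathcal E,\mathcal E'$ of the process in (F2), and an independent $\zeta\sim\mathcal N(0,1)$. Set

$$
A_\lambda=\tfrac12e^{\lambda b\zeta-\lambda^2b^2/2},\qquad A'_\lambda=\tfrac12e^{-\lambda b\zeta-\lambda^2b^2/2}.
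$$

We claim that, for small $b>0$,

$$
\mathbb P\Big\{\sup_s\,\max\big(A_1\mathcal E_s+A_1',\ A_2'\mathcal E'_s\big)>T\Big\}>\delta. \tag{8}
$$

On the event $|\zeta|\le b^{-1/2}$, the variables $A_1,A_1',A_2'$ tend uniformly to $1/2$ as $b\to0$. Since $T>1$, (F2) applies there for small $b$. Given $\zeta$, the two processes cross $T$ independently, with probabilities $w=A_1/(T-A_1')$ and $w'=A_2'/T$. The conditional probability that at least one crosses is

$$
w'+w(1-w')=\delta\,\big[A_1+A_2'+w\,(A_1'-A_2')\big].
$$

On the same event, Taylor expansion gives, with constants depending only on $T$,

$$
\begin{aligned}
w&=\frac1{2T-1}+\frac{2T-2}{(2T-1)^2}\,b\zeta+O\big(b^2(1+|\zeta|)^2\big),\\
A_1'-A_2'&=\tfrac12b\zeta-\tfrac34b^2(\zeta^2-1)+O\big(b^3(1+|\zeta|)^3\big).
\end{aligned}
$$

We have $\mathbb E[A_1+A_2']=1$. Restricting to $|\zeta|\le b^{-1/2}$ changes this mean, and each moment of $\zeta$, by $O(b^3)$. The probability in (8) is therefore at least

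$$
\delta\Big[1+\frac{T-1}{(2T-1)^2}\,b^2+O(b^3)\Big],
$$

which proves the claim. Fix such a $b$. By path continuity and monotone convergence along dyadic grids, (8) remains true with $s$ restricted to some finite grid $\{h,2h,\dots,nh\}$. Fix $h$ and $n$ as well.

### B.2 Approximation by Gaussian Shift Mixtures

Call a process a *shift mixture* if it has the form

$$
L_\lambda=\mathbb E_v\exp\big(\lambda\langle v,\xi\rangle-\lambda^2|v|^2/2\big),
$$

where $\xi$ is standard Gaussian in some $\mathbb R^d$ and the average is over a finitely supported law of $v\in\mathbb R^d$. This class is closed under rescaling of $\lambda$, independent products, and averages over a common Gaussian vector.

For $q\ge2$ and $i,j\in[n]$, put $k_j=q^{2j}$ and $\lambda_i=1-q^{-2i-1}$. For large $N$, put $p_j=(he^{-k_j}/N)^{1/2}\le1$. With independent standard Gaussians $\xi_{jt}$, define the shift mixture

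$$
F_\lambda=\prod_{j=1}^n\prod_{t=1}^N\Big(1-p_j+p_j\,e^{\lambda\sqrt{k_j}\,\xi_{jt}-\lambda^2k_j/2}\Big).
$$

By (F1), its finite-dimensional laws converge as $N\to\infty$ to those of $\exp(X_\lambda-\frac12\mathbb EX_\lambda^2)$. Here $X$ is centered Gaussian, with

$$
\mathbb EX_\lambda X_{\lambda'}=h\sum_{j=1}^n\big(e^{-k_j(1-\lambda\lambda')}-e^{-k_j}\big).
$$

Each summand is a rescaling of the covariance in Hartigan's (1985) study of normal mixtures.

Now let $q\to\infty$. For $i\le i'$, the number $1-\lambda_i\lambda_{i'}$ lies between $q^{-2i-1}$ and $2q^{-2i-1}$. So $k_j(1-\lambda_i\lambda_{i'})$ tends to $0$ if $j\le i$, and to $\infty$ otherwise. Hence $\mathbb EX_{\lambda_i}X_{\lambda_{i'}}\to ih$. Also $\mathbb EX_{\lambda_i/2}^2\le h\sum_je^{-3k_j/4}\to0$. In this iterated limit,

$$
(F_{\lambda_i},F_{\lambda_i/2})_{i\le n}\ \Rightarrow\ (\mathcal E_{ih},1)_{i\le n}.
$$

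Let $F'$ be a copy of $F$, with $F,F',\zeta$ independent, and form the shift mixture $L_\lambda=A_\lambda F_\lambda+A'_\lambda F'_{\lambda/2}$. Then

$$
L_{\lambda_i}=A_{\lambda_i}F_{\lambda_i}+A'_{\lambda_i}F'_{\lambda_i/2},\qquad L_{2\lambda_i}\ge A'_{2\lambda_i}F'_{\lambda_i}.
$$

The right sides converge jointly in law to $A_1\mathcal E_{ih}+A_1'$ and $A_2'\mathcal E'_{ih}$. The event in the grid version of (8) is open, so the portmanteau theorem applies. For some finite $q$ and $N$, and then some $\kappa>0$, we obtain

$$
\mathbb P\Big\{\max_{\lambda\in\Lambda}L_\lambda>e^\kappa/\delta\Big\}>\delta,\qquad \Lambda=\{\lambda_i,2\lambda_i:i\le n\}. \tag{9}
$$

Dividing $v$ by a constant and multiplying $\Lambda$ by the same constant, we may assume that every $v$ in the support has $\|v\|_1\le1$. All choices so far depend only on $\delta$.

### B.3 Realization on a Codebook

Let $U=H=Y=(x,t)$ be uniform on $\{\pm1\}^d\times[m^3]$, with trivial context and 0–1 loss. This is a separable codebook with $\varepsilon=0$ and $\Delta=1$, and Assumption 2 holds with $\rho=0$.

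A parameter $\theta$ assigns to each $t$ a signed coordinate vector $\theta_t\in\{\pm e_1,\dots,\pm e_d\}$. The decoder $\pi_\theta$ returns $Y$ if $\langle\theta_t,x\rangle=1$, and some other label otherwise. Every decoder has risk $1/2$, so

$$
g(\theta)=m^{-1/2}\sum_{i=1}^m\langle\theta_{t_i},x_i\rangle .
$$

Define $Q$ by drawing $v$ and then drawing the $\theta_t$ independently with mean $v$. This is possible because $\|v\|_1\le1$.

With probability at least $1-1/m$, the sampled $t_i$ are distinct. In that case

$$
Z_\lambda=e^{-\lambda^2/2}\cosh^m(\lambda/\sqrt m)\ \mathbb E_v\prod_{i=1}^m\big(1+\langle v,x_i\rangle\tanh(\lambda/\sqrt m)\big).
$$

The prefactor tends to $1$. Applying (F1) to the finitely many pairs $(v,\lambda)$ gives $(Z_\lambda)_{\lambda\in\Lambda}\Rightarrow(L_\lambda)_{\lambda\in\Lambda}$. Thus (9) holds with $Z$ in place of $L$ for all large $m$.

The learner picks $\lambda\in\Lambda$ maximizing $Z_\lambda$ and outputs $P\propto e^{\lambda g}Q$. Its divergence is $K=\mathrm{KL}(P\|Q)=\lambda G-\lambda^2/2-\log Z_\lambda$. Whenever $Z_\lambda>e^\kappa/\delta$,

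$$
G>\frac{K+\log(1/\delta)}{\lambda}+\frac\lambda2+\frac\kappa\lambda\ \ge\ \sqrt{2(K+\log(1/\delta))}+\frac{\kappa}{\max\Lambda}.
$$

Dividing by $2\sqrt m$ proves the theorem with $c_\delta=\kappa/(2\max\Lambda)$. ∎
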